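# The convergence time of the Gibbs sampler in Bayesian image restoration at and just beyond the critical point

Claude

*Autonomous unpublished manuscript*

## Summary

We study the random scan Gibbs sampler for restoring a binary image of $N$ pixels, in two or more dimensions, under an Ising prior with parameter $\beta$ and critical value $\beta_c$. Suppose that the observation at every pixel contributes an external field of magnitude at least $h>0$, with arbitrary signs. We show that the sampler converges in $O(N\log N)$ iterations whenever $\beta<\beta_c+c\tanh^2h$, where $c$ is a small positive constant depending only on the neighbourhood system. For pixels flipped with probability $\alpha\ne1/2$, this covers every observed image when $\beta<\beta_c+c(1-2\alpha)^2$. For normal noise, first-order neighbourhoods and small $h$, the order $h^2$ is optimal: if $\beta_c+C_0h^2<\beta\le1$, for a constant $C_0$, some such data make the convergence time exponential in a power of $N$.

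*Some key words:* Bayesian image restoration; Convergence; Correlation inequality; Coupling from the past; Gibbs sampler; Ising model; Phase transition.

## 1 Introduction

The Gibbs sampler is a standard tool for exploring the posterior distribution of an image (Geman & Geman, 1984). Its user would like to know in advance how many iterations are needed. For a binary image with an Ising prior, Gibbs (2000) gave bounds of order $N^2$ that hold for every observed image. They require the prior parameter $\beta$ to lie in a range that widens as the data become more reliable. The order was later reduced to $N\log N$ (Gibbs, 2004).

For weak data that range ends far below the critical value $\beta_c$ of the prior. The correlation inequality of Ding, Song & Sun (2023) gives convergence in $O(N\log N)$ iterations for all data and all $\beta<\beta_c$. It ignores the reliability of the data, however, and so cannot give this order at $\beta_c$, where the sampler without data slows down.

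In this paper we find how far weak data extend the range beyond $\beta_c$ in the worst case. Suppose that each observation contributes a field of magnitude at least $h$. We prove two comparisons, for $\beta$ in a fixed interval containing $\beta_c$.

First, whatever the data, the posterior influence of one pixel on another is at most their prior correlation at parameter $\beta-c\tanh^2h$. The signs of the data may be chosen by an adversary, and no randomness is assumed. This gives convergence in $O(N\log N)$ iterations for $\beta<\beta_c+c\tanh^2h$.

Secondly, for small $h$ there are such data for which the spectral gap of the sampler is at most twice that of the sampler for the prior at parameter $\beta-C_0h^2$.

For first-order neighbourhoods and real-valued data, the threshold for fast convergence therefore exceeds $\beta_c$ by an amount of exact order $h^2$ as $h\to0$, in every dimension $d\ge2$. Our constants can be read from the proofs but are far from practical, and we do not determine the coefficient of $h^2$. For random flips we prove only the upper bound on the convergence time.

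The model is described in § 2. The coupling method and related work are in § 3. The two comparisons are stated in § 4 and applied to the two noise models in § 5. Exact sampling is treated in § 6. Proofs for §§ 4–5 are in the Appendix.

## 2 Image Restoration and the Gibbs Sampler

The pixels form a set $\Lambda\subset\mathbb Z^d$ of finite size $N\ge2$, where $d\ge2$. We fix a symmetric, translation invariant neighbourhood system on $\mathbb Z^d$. Each site has $n$ neighbours, which include its $2d$ nearest sites and lie within distance $r$ in the maximum norm. The system is *first-order* if $n=2d$. The usual planar choices $n=4$ and $n=8$ are both allowed. An *edge* is a pair of neighbours.

With the Ising prior, the posterior distribution of the image $x\in\{-1,1\}^\Lambda$ is

$$
\pi(x)\propto\exp\Big(\beta\sum_{\langle i,j\rangle}x_ix_j+\sum_ig_ix_i\Big),\tag{1}
$$

where $\beta\ge0$, the first sum is over edges within $\Lambda$, and the field $g$ is determined by the data $y$. If each pixel is flipped independently with probability $\alpha$, or if independent $N(0,\sigma^2)$ noise is added, then respectively

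$$
g_i=\frac{y_i}{2}\log\frac{1-\alpha}{\alpha},\qquad g_i=\frac{y_i}{\sigma^2}.\tag{2}
$$

One iteration of the random scan Gibbs sampler chooses a pixel $i$ uniformly and draws a uniform number on $(0,1)$. It sets $x_i=1$ if that number is below

$$
\pi(x_i=1\mid x_{-i})=\tfrac12\Big\{1+\tanh\Big(g_i+\beta\sum_{j\sim i}x_j\Big)\Big\},\tag{3}
$$

and sets $x_i=-1$ otherwise.

Let $G_\beta(z,o)$ be the increasing limit, as $\Lambda\uparrow\mathbb Z^d$, of the expectation of $x_zx_o$ under (1) with $g=0$. Let $\beta_c$ be the critical value for spontaneous magnetisation. Aizenman, Barsky & Fernández (1987) proved that

$$
\sum_zG_\beta(z,0)<\infty\qquad(\beta<\beta_c).\tag{4}
$$

The mean-field bound and comparison with the square lattice give $1/n\le\beta_c<1/2$.

## 3 Bounding the Convergence Time

### 3.1 Definitions

For $0<\epsilon<1$, the convergence time $\tau(\epsilon)$ is the least number of iterations after which the chain is within $\epsilon$ of $\pi$ in total variation, from every initial state. The spectral gap is

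$$
\operatorname{gap}(\beta,g)=\min_f\frac{\mathcal E_\pi(f)}{\operatorname{var}_\pi(f)},\qquad
\mathcal E_\pi(f)=\frac1N\sum_iE_\pi\{\operatorname{var}_\pi(f\mid x_{-i})\},
$$

with the minimum over nonconstant $f$. By Theorem 12.5 of Levin & Peres (2017),

$$
\tau(1/4)\ge\{\operatorname{gap}(\beta,g)^{-1}-1\}\log2.\tag{5}
$$

### 3.2 From coupling to a bound on the convergence time

Run chains $X^{\max}_t$ and $X^{\min}_t$ from the all $+1$ and all $-1$ images, using the same pixels and uniform numbers. Since (3) is increasing in $x$, they enclose the chain from any other initial state. If $T$ is the time at which they meet, the total variation distance at time $t$ is at most $\operatorname{pr}(T>t)$.

For $v\in B\subseteq\Lambda$ and $z\in\Lambda\setminus B$, let $I_B(z,v)$ be the largest change in $\pi(x_v=1\mid x_{\Lambda\setminus B})$ caused by changing $x_z$ alone. The following criterion is essentially that of Mossel & Sly (2013). We give the proof in discrete time, with constants that do not depend on the data.

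**Theorem 1.** *Suppose that each pixel $v$ lies in a set $B\subseteq\Lambda$ of at most $M$ pixels with $\sum_{z\in\Lambda\setminus B}I_B(z,v)\le1/4$. Put $q=1-\tanh(n\beta)$ and*

$$
t_0=\big\lceil2q^{-M}\log\{8(n+1)M\}\big\rceil\,\big\lceil N\log(2M)\big\rceil.
$$

*Then $\operatorname{pr}(T>kt_0)\le N2^{-k}$ for every integer $k\ge0$, and so $\tau(\epsilon)\le t_0\lceil\log_2(N/\epsilon)\rceil$.*

*Proof.* Fix $v$ and its set $B$. Let $f(x)$ be the probability that pixel $v$ equals $1$ after $t_0$ iterations from $x$, when updates outside $B$ are ignored.

The possible values of (3) at a given pixel lie in an interval of length at most $\tanh(n\beta)$. With probability at least $q$ the uniform number misses this interval, and the update then does not depend on the current image. In $\lceil N\log(2M)\rceil$ iterations, every pixel of $B$ is chosen with probability at least $1/2$. Hence, with probability at least $q^M/2$, every pixel of $B$ is chosen and its last update does not depend on the current image. Repeating this gives

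$$
|f(x)-\pi(x_v=1\mid x_{\Lambda\setminus B})|\le\{8(n+1)M\}^{-1}.
$$

Let $\omega_z$ be the largest change in $f$ caused by changing $x_z$. As $f$ depends on at most $(n+1)M$ pixels, $\sum_z\omega_z\le1/4+1/4$.

Put $e_t=\max_z\operatorname{pr}\{X_t^{\max}(z)\ne X_t^{\min}(z)\}$. The censoring inequality of Peres & Winkler (2013) states that omitting updates from a fixed sequence of pixels makes the chain from the maximal state stochastically larger, and the chain from the minimal state stochastically smaller. Omit the updates outside $B$ after time $t$, and average over sequences of pixels. This gives

$$
\operatorname{pr}\{X^{\max}_{t+t_0}(v)\ne X^{\min}_{t+t_0}(v)\}\le E\{f(X_t^{\max})-f(X_t^{\min})\}\le e_t\sum_z\omega_z\le e_t/2.
$$

Thus $e_{kt_0}\le2^{-k}$, and a union bound over pixels completes the proof. □

### 3.3 Other convergence results

The closest earlier result is the inequality of Ding et al. (2023), which gives, for every field $g$,

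$$
\pi(x_o=1\mid x_z=1)-\pi(x_o=1\mid x_z=-1)\le G_\beta(z,o).\tag{6}
$$

On lattices it extends the range $(n-1)\tanh\beta<1$ of Mossel & Sly (2013) to $\beta<\beta_c$. Bauerschmidt & Dagallier (2024) use it to prove log-Sobolev inequalities that are uniform in the field. Abdelghani et al. (2026) and Ho (2026) extend it to a class of continuous spins. All of these compare the posterior with the prior at the same $\beta$. Without data, at $\beta_c$ on a square, $\tau(1/4)/N$ lies between two positive powers of $N$ (Lubetzky & Sly, 2012).

Large fields can be handled by local arguments, as in van den Berg (1993) and Zhang, Liang & Bai (2009). The range in Theorems 4 and 5 of Gibbs (2000) is of this kind. It is $(n+1)p\le1$, where $p=\sinh(2n\beta)/\{\cosh(2n\beta)+\cosh(2h)\}$ bounds the variation of (3). In that range the standard estimate $e_{t+1}\le\{1-(1-np)/N\}e_t$ already gives $\tau(\epsilon)\le\lceil(n+1)N\log(N/\epsilon)\rceil$. These conditions do not reach $\beta_c$ when $h$ is small.

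For independent random fields, Camia, Jiang & Newman (2018) give conditions for the decay of correlations, and El Alaoui et al. (2023) deduce convergence bounds from such decay. Those results concern typical fields, whereas ours concern the worst case.

## 4 Comparison with the Case of No Data

### 4.1 All informative data weaken the prior

Call a pixel *interior* if all $n$ of its neighbours lie in $\Lambda$.

**Theorem 2.** *There is a constant $c\in(0,1/(4n)]$, depending only on $d$ and the neighbourhood system, with the following property. Let $1/(2n)\le\beta\le1$ and $h>0$, and suppose that $|g_i|\ge h$ at every interior pixel. Then, for all $z,o\in\Lambda$,*

$$
\pi(x_o=1\mid x_z=1)-\pi(x_o=1\mid x_z=-1)\le G_{\beta-c\tanh^2h}(z,o).\tag{7}
$$

The difficulty is that the field at a pixel can be cancelled by the effect of its neighbours. The proof follows the disagreement between the two conditional distributions one edge at a time. Each step improves on (6) unless the two distributions are mirror images at the pixel concerned. By traversing a block of pixels in two ways, with and without its centre, we show that they cannot be close to mirror images at every step.

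The single step develops the mixture argument of Ding et al. (2023). For the prior it is the coupling of Edwards & Sokal (1988). The exchange of a local gain for a change in $\beta$ follows an idea of Aizenman & Grimmett (1991).

### 4.2 Some informative data weaken it no further

Put $H=4n\cosh^2(n+1)$ and $C_0=20H$.

**Theorem 3.** *There are constants $h_0>0$ and $C_1$, depending only on $n$, with the following property. Let $1/(2n)\le\beta\le1$ and $0<h\le h_0$, and let $\Lambda$ be connected. Then there is a field with $h\le|g_i|\le C_1h$ at every pixel for which*

$$
\operatorname{gap}(\beta,g)\le2\operatorname{gap}(\beta-C_0h^2,0).\tag{8}
$$

The proof splits the prior repeatedly into two Ising distributions, each with one stronger edge and two altered fields. The splits preserve the mean of the slowest eigenfunction. Decompositions that preserve the mean of a test function were used by Eldan, Koehler & Zeitouni (2022) to prove fast convergence. Here one is used to construct unfavourable data.

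## 5 The Case with Observed Data

### 5.1 True image with random flips

**Theorem 4.** *Suppose that each pixel is observed incorrectly with probability $\alpha\in(0,1)$, where $\alpha\ne1/2$, and that*

$$
0\le\beta<\beta_c+c(1-2\alpha)^2.
$$

*Then, for every $\Lambda$ and every observed image, the random scan Gibbs sampler satisfies*

$$
\tau(\epsilon)\le AN\log(N/\epsilon),\tag{9}
$$

*where $A$ depends only on $d$, the neighbourhood system, $\beta$ and $\alpha$.*

For example, take $d=2$ and $n=4$, so that $\beta_c=0.4406\ldots$. The range in Theorem 4 of Gibbs (2000) excludes $\beta_c$ whenever $0.01\le\alpha\le0.99$. The present range contains $\beta_c$ for every $\alpha\ne1/2$. Thus arbitrarily weak data remove the polynomial slowing down at the critical point, whichever image is observed.

### 5.2 True image with additive normal noise

Write $y_{\min}=\min_i|y_i|$.

**Theorem 5.** *Suppose that the image is observed with independent $N(0,\sigma^2)$ noise, and let $h>0$.*

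(a) *If $0\le\beta<\beta_c+c\tanh^2h$, then (9) holds for every $\Lambda$ and all data with $y_{\min}\ge h\sigma^2$. The constant $A$ depends only on $d$, the neighbourhood system, $\beta$ and $h$.*

(b) *Suppose that the neighbourhoods are first-order, $h\le h_0$ and $\beta_c+C_0h^2<\beta\le1$. There is $a=a(d,\beta,h)>0$ such that every sufficiently large cube $\Lambda$ has data with $y_{\min}\ge h\sigma^2$ for which*

$$
\tau(1/4)\ge\exp\big(aN^{1-1/d}\big).
$$

Let $\beta_*(h)$ be the supremum of the values $b$ such that, for each $\beta<b$, a bound of the form (9) holds uniformly over $\Lambda$ and over data with $y_{\min}\ge h\sigma^2$. For first-order neighbourhoods and all small $h$, Theorem 5 gives

$$
c\tanh^2h\le\beta_*(h)-\beta_c\le C_0h^2.
$$

The data in (b) have unequal magnitudes, which is why the construction gives no converse to Theorem 4.

## 6 The Expected Number of Steps for Exact Sampling

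Monotone coupling from the past returns an exact draw from $\pi$ once the two extreme chains, started far enough in the past, have met by time zero. The required starting distance has the same distribution as $T$ (Propp & Wilson, 1996). Under the conditions of Theorem 4 or Theorem 5(a), Theorem 1 applies with $M$ independent of $N$ and of the data. Hence

$$
E(T)\le t_0\sum_{k\ge0}\min(1,N2^{-k})\le t_0(\lceil\log_2N\rceil+2).
$$

With the usual doubling of the starting distance, an exact sample therefore takes $O(N\log N)$ updates on average.

## Appendix

### Proofs of theorems from §§ 4 and 5

We allow Ising distributions whose edges have different nonnegative couplings, and write $\mu(f)$ for an expectation. We use the following standard facts (Friedli & Velenik, 2017, Ch. 3).

- Increasing functions have nonnegative covariance. This is the FKG inequality.
- Conditional expectations of increasing functions are increasing in the conditioning spins.
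- With nonnegative fields, the spins have nonnegative means.

Throughout, $C$ denotes a positive constant depending only on $d$ and the neighbourhood system. Its value may change from line to line.

**Lemma 1.** *Consider an Ising distribution with nonnegative couplings, possibly conditioned on some spins, and let $i$ be an unconditioned pixel.*

(a) *Suppose that all couplings and fields have magnitude at most $1$. If $j$ is an unconditioned neighbour of $i$ with coupling $J_{ij}\ge1/(4n)$, then $\operatorname{cov}(f,x_j)\le H\operatorname{cov}(f,x_i)$ for every increasing $f$.*

(b) *Adding a vector $\psi$ to the field multiplies $\operatorname{cov}(x_i,x_o)$ by at most $\exp(4\sum_k|\psi_k|)$.*

*Proof.* (a) We have $E(x_i\mid x_{-i})=\tanh\ell$, where the local field $\ell$ satisfies $|\ell|\le n+1$. Hence $\tanh\ell-x_j/H$ is increasing. Also $\operatorname{cov}(f,x_i\mid x_{-i})\ge0$. Therefore

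$$
\operatorname{cov}(f,x_i)\ge\operatorname{cov}(f,\tanh\ell)\ge\operatorname{cov}(f,x_j)/H.
$$

(b) We may suppose that $o$ is unconditioned, and absorb the conditioned spins into the field. We use the duplicate variables of Lebowitz (1974). For independent copies $x,x'$, put $s=(x+x')/2$ and $t=(x-x')/2$. Then $\operatorname{cov}(x_i,x_o)=2E(t_it_o)$.

Given $s$, the vector $t$ is a zero-field Ising model with doubled couplings on $\{k:s_k=0\}$, and vanishes elsewhere. So $E(t_it_o\mid s)$ is nonnegative and does not depend on the field. Adding $\psi$ multiplies the probability of each $s$ by at most $\exp(4\sum_k|\psi_k|)$. □

A *block* is a cube of $m=(2r+1)^d$ sites. It contains all neighbours of its centre.

**Lemma 2.** *Let $W$ be a block, with or without its centre, and let $w,a\in W$ be distinct. Then $W$ can be ordered as $w=v_0,v_1,\ldots,v_k=a$ so that every site other than $w$ has an earlier neighbour and every site other than $a$ has a later neighbour.*

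*Proof.* Such an ordering exists in every 2-connected graph when $w$ and $a$ are adjacent (Lempel, Even & Cederbaum, 1967). If they are not adjacent, apply this after adding the edge $wa$. That edge is not needed for the conclusion, since every neighbour of $w$ is later and every neighbour of $a$ is earlier.

It remains to check 2-connectivity, for which we use only nearest-neighbour edges. A rectangular box with at least two sides of two or more sites is 2-connected. For $d=2$ and $r=1$, the punctured block is a cycle. Otherwise, place the centre at the origin. The punctured block is then the union of the $2d$ half-blocks $\{\pm i_l\ge1\}$. These are 2-connected, and any two with different $l$ share at least two sites. Their union is therefore 2-connected. □

### Proof of Theorem 2

Put $\delta=c\tanh^2h$ and $\rho=1-e^{-2\beta}$, with $c\le1/(4n)$ to be chosen at the end. Tile $\mathbb Z^d$ with blocks so that neither $z$ nor $o$ is a centre. Let $\Gamma\supseteq\Lambda$ be a rectangular box made of blocks. For an edge $e$ of $\Gamma$, let $Q(e)$ be the smallest rectangular box made of blocks that contains $e$. It consists of at most $2^d$ blocks.

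*Step 1: The inductive statement.* A *state* $(S,D,\gamma,V)$ consists of a nonempty set $S\subseteq\Lambda$, a set $D$ of deleted edges of $\Gamma$, a field $\gamma$ on $\Lambda$, and a union $V\subseteq\Gamma$ of visited blocks. We require the following.

1. Every edge of $D$ has an end in $S\cap V$.
2. We have $\gamma=g$ at all centres in $\Lambda\setminus V$.
3. The set $S\setminus V$ is either empty or a single pixel that is not a centre.

Call the state *settled* if $S\subseteq V$, and *entering* otherwise.

A state determines three distributions. Let $\mu^\pm$ be the Ising distribution on $\Lambda$ with field $\gamma$ and coupling $\beta$ on the undeleted edges, conditioned on $x_S=\pm1$. Let $\nu$ be the zero-field Ising distribution on $\Gamma$, conditioned on $x_S=1$, with couplings

$$
K_e=\begin{cases}0&(e\in D),\\ \beta&(e\notin D,\ Q(e)\cap V\ne\emptyset),\\ \beta-\delta&(e\notin D,\ Q(e)\cap V=\emptyset).\end{cases}
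$$

From now on $o$ denotes any *eligible* pixel, meaning a pixel of $\Lambda$ that is not the centre of an unvisited block. Define

$$
u(o)=\tfrac12\{\mu^+(x_o)-\mu^-(x_o)\}\ge0,\qquad\Delta(o)=\nu(x_o)-u(o).
$$

We claim that $\Delta(o)\ge0$ for every state and every eligible $o$. For the state $(\{z\},\emptyset,g,\emptyset)$, this gives (7).

We use downward induction on the size $|S|+|D|+|V|$, which is bounded. Fix a state, and assume the claim for all larger states.

*Step 2: Settled states.* Call an undeleted edge *active* if it joins $S$ to $\Gamma\setminus S$. If there is no active edge, then $\mu^+$ and $\mu^-$ agree outside $S$. Hence $u$ is the indicator of $S$, and the claim holds.

Otherwise take any active edge $e$, with end $v\notin S$. Since $S\subseteq V$, we have $K_e=\beta$, and $v$ is not the centre of an unvisited block.

Let $\nu_1$ be $\nu$ conditioned on $x_v=1$, and let $\nu_0$ be $\nu$ with $e$ deleted. Because $1-\rho1_{\{x_v=1\}}$ is proportional to $e^{-\beta x_v}$,

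$$
\nu=\lambda_*\nu_1+(1-\lambda_*)\nu_0,\qquad\lambda_*=\rho\{1+\nu(x_v)\}/2.\tag{A1}
$$

It follows that

$$
\nu_1(x_o)-\nu_0(x_o)=\frac{\operatorname{cov}_\nu(x_v,x_o)}{(1-\lambda_*)\{1+\nu(x_v)\}}\ge\tfrac12\operatorname{cov}_\nu(x_v,x_o).\tag{A2}
$$

Suppose first that $v\in\Lambda$, and put $p^\pm=\mu^\pm(x_v=\pm1)$. Let $\lambda\in(0,\min(p^+,p^-))$ solve

$$
(1-\lambda/p^+)(1-\lambda/p^-)=e^{-4\beta}.\tag{A3}
$$

Write $1-\lambda/p^\pm=\exp(-2\theta^\pm)$, so that $\theta^++\theta^-=2\beta$. The measure $\mu^\pm-\lambda\mu^\pm(\cdot\mid x_v=\pm1)$ is proportional to $\mu^\pm\exp(\mp\theta^\pm x_v)$. The edge $e$ contributes the field $\pm\beta$ at $v$, and $\beta-\theta^+=-\beta+\theta^-$. Thus both of these measures are obtained by deleting $e$ and adding the same number to $\gamma_v$. Calling the new field $\gamma'$, we have

$$
\mu^\pm=\lambda\mu_1^\pm+(1-\lambda)\mu_0^\pm,\tag{A4}
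$$

where the subscripts $1$ and $0$ refer to $(S\cup\{v\},D,\gamma,V)$ and $(S,D\cup\{e\},\gamma',V)$. Both are larger states, and their zero-field distributions are $\nu_1$ and $\nu_0$.

Put $\eta=(p^+-p^-)^2/4$, and note that $p^++p^-=1+u(v)$. By (A3) and the inequality of arithmetic and geometric means,

$$
\rho\min(p^+,p^-)\le\lambda\le\rho\,\frac{2p^+p^-}{p^++p^-}\le\rho\Big\{\frac{1+u(v)}2-\eta\Big\}.\tag{A5}
$$

The pixel $v$ is eligible, so (A4) and the induction hypothesis give $u(v)\le\lambda+(1-\lambda)\nu_0(x_v)$. Also $\nu(x_v)=\lambda_*+(1-\lambda_*)\nu_0(x_v)$. Comparing (A5) with (A1), we find

$$
\lambda_*-\lambda\ge\tfrac12\rho\{1-\nu_0(x_v)\}(\lambda_*-\lambda)+\rho\eta.
$$

The coefficient of $\lambda_*-\lambda$ on the right lies in $[0,1)$. Hence $\lambda_*-\lambda\ge\rho\eta$.

By (A1) and (A4),

$$
\Delta(o)=\lambda\Delta_1(o)+(1-\lambda)\Delta_0(o)+(\lambda_*-\lambda)\{\nu_1(x_o)-\nu_0(x_o)\}.
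$$

The induction hypothesis and (A2) now yield

$$
\Delta(o)\ge\lambda\Delta_1(o)+\frac\rho8(p^+-p^-)^2\operatorname{cov}_\nu(x_v,x_o)\ge0.\tag{A6}
$$

If $v\notin\Lambda$, deleting $e$ does not alter $\mu^\pm$. Then $\Delta(o)=\Delta_0(o)+\lambda_*\{\nu_1(x_o)-\nu_0(x_o)\}$, where $\lambda_*\ge\rho/2$. So (A6) still holds, with the conventions $p^+=1$, $p^-=0$ and $\lambda\Delta_1(o)=0$.

This proves the claim for a settled state. The same argument gives (A6) for every active edge of every larger settled state.

*Step 3: Entering states, and the cost of visiting a block.* Let $S\setminus V=\{w\}$, and let $B$ be the block containing $w$, with centre $b$. Then $(S,D,\gamma,V\cup B)$ is a larger, settled state with the same $\mu^\pm$. Denote its other quantities by $\nu'$ and $\Delta'$. We have

$$
\Delta(o)=\Delta'(o)-\{\nu'(x_o)-\nu(x_o)\}.\tag{A7}
$$

Fix $o$ eligible for the entering state, so that $o\ne b$. For $i\in B\setminus\{w\}$, define

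$$
\iota(i)=\operatorname{cov}_{\nu'}(x_i,x_o\mid x_{B\setminus\{i\}}=1)\ge0.
$$

All neighbours of $b$ lie in $B$, so $\iota(b)=0$. We can therefore choose $a\in B\setminus\{w,b\}$ at which $\iota$ attains its maximum. We show that

$$
\nu'(x_o)-\nu(x_o)\le C\delta\,\iota(a).\tag{A8}
$$

Let $U$ be the set of edges with $B\subseteq Q(e)$ and $Q(e)\cap V=\emptyset$. There are at most $C$ of them. The distribution $\nu$ is $\nu'$ reweighted by $F=\exp(-\delta\sum_{ij\in U}x_ix_j)$. We have $F\ge1/C$, and changing one spin changes $F$ by at most $C\delta$. Thus $F+C\delta\sum_ix_i$ is increasing, where the sum is over the ends $i\ne w$ of edges in $U$. By the FKG inequality,

$$
\nu'(x_o)-\nu(x_o)=-\frac{\operatorname{cov}_{\nu'}(F,x_o)}{\nu'(F)}\le C\delta\sum_i\operatorname{cov}_{\nu'}(x_i,x_o).
$$

For $e\in U$, the set $Q(e)\setminus\{w\}$ is connected and contains $a$. It contains no pixel of $S$ and no deleted edge. Applying Lemma 1(a) along paths in this set bounds the last sum by $C\operatorname{cov}_{\nu'}(x_a,x_o)$.

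This covariance is at most the difference between the values of $\nu'(x_o\mid x_{B\setminus\{w\}})$ at the all $+1$ and all $-1$ configurations. Pass from one to the other by changing one spin at a time. Changing $x_i$ contributes

$$
\frac{2\operatorname{cov}_{\nu'}(x_i,x_o\mid x_{B\setminus\{i\}})}{\operatorname{var}_{\nu'}(x_i\mid x_{B\setminus\{i\}})}
$$

at some value of $x_{B\setminus\{i\}}$. The denominator is at least $\cosh^{-2}n$. Replacing the conditioning values by $+1$ changes the fields on the remaining sites by at most $2nm$ in total. By Lemma 1(b), the numerator is therefore at most $C\iota(i)\le C\iota(a)$. This proves (A8).

*Step 4: The gain from visiting a block.* We show that

$$
\Delta'(o)\ge C^{-1}\iota(a)\tanh^2h.\tag{A9}
$$

For each of $W=B$ and $W=B\setminus\{b\}$, take an ordering $w=v_0,\ldots,v_k=a$ from Lemma 2. Start from $(S,D,\gamma,V\cup B)$, and add $v_1,v_2,\ldots$ to $S$ in turn, for as long as they lie in $\Lambda$. All the resulting states are settled. No edge inside $B$ is deleted, so move $j$ can use an active edge from an earlier neighbour of $v_j$.

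Let $p_j^\pm$ be the probabilities in Step 2 for this move. Call the move *unbalanced* if

$$
|p_j^+-p_j^-|\ge\zeta,\qquad\zeta=\frac{\tanh h}{9m\cosh(2n)}.
$$

By our convention, an attempted move to a site outside $\Lambda$ is unbalanced. A move that is not unbalanced has $p_j^\pm\ge1/4$, because $p_j^++p_j^-\ge1$.

We first show that one of the two orderings has an unbalanced move. Suppose not. Then $B\subseteq\Lambda$, so $b$ is interior and $|\gamma_b|=|g_b|\ge h$. For every move, $|\log p_j^+-\log p_j^-|\le4\zeta$. Since $\prod_jp_j^\pm=\mu^\pm(x_W=\pm1)$,

$$
|\log\mu^+(x_W=1)-\log\mu^-(x_W=-1)|\le4m\zeta
$$

for both choices of $W$. Subtracting gives $|\log q^+-\log q^-|\le8m\zeta$, where

$$
q^\pm=\mu^\pm(x_b=\pm1\mid x_{B\setminus\{b\}}=\pm1)=\tfrac12\{1+\tanh(n\beta\pm g_b)\}.
$$

On the other hand,

$$
|\log q^+-\log q^-|\ge|q^+-q^-|=\frac{\sinh(2|g_b|)}{\cosh(2n\beta)+\cosh(2g_b)}\ge\frac{\tanh h}{\cosh(2n)}=9m\zeta.
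$$

This is a contradiction.

Take an ordering with an unbalanced move, and let $j$ be the first such move. Let $\tilde\nu$ be the zero-field distribution just before it. By (A5), each earlier move has $\lambda\ge\rho/4$. Repeated use of (A6) gives

$$
\Delta'(o)\ge(\rho/4)^m\,\frac{\rho\zeta^2}8\operatorname{cov}_{\tilde\nu}(x_{v_j},x_o).
$$

Following later neighbours gives a path from $v_j$ to $a$ whose sites are unconditioned under $\tilde\nu$. By Lemma 1(a),

$$
\operatorname{cov}_{\tilde\nu}(x_{v_j},x_o)\ge H^{-m}\operatorname{cov}_{\tilde\nu}(x_a,x_o).
$$

Now condition on $x_{B\setminus\{a\}}$. All the conditional covariances are nonnegative, and so is the covariance of the conditional means. Given $x_{B\setminus\{a\}}=1$, the distributions $\tilde\nu$ and $\nu'$ coincide. Hence

$$
\operatorname{cov}_{\tilde\nu}(x_a,x_o)\ge\tilde\nu(x_{B\setminus\{a\}}=1)\,\iota(a)\ge2^{-m}\iota(a),
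$$

where the last inequality uses the FKG inequality and the nonnegative means. Since $\rho\ge1-e^{-1/n}$, this proves (A9).

The constants in (A8) and (A9) do not depend on $c\le1/(4n)$. Choose $c$ so small that the right side of (A8) is at most that of (A9). Then (A7) gives $\Delta(o)\ge0$, which completes the induction. □

### Proof of Theorem 3

Put $\kappa=C_0h^2$ and $\theta=\tanh\kappa$. Constants implied by $O(\cdot)$ depend only on $n$. We take $h_0$ small enough that $\theta\ge18Hh^2$ and $\kappa\le1/(4n)$, and reduce it further below.

*Step 1: A test function.* Let $\mu$ be the zero-field distribution on $\Lambda$ with parameter $\beta-\kappa$, and let $P$ be its random scan kernel. This kernel is positive semidefinite. Its second eigenvalue $\lambda_2$ is positive because $N\ge2$.

As observed by Nacu (2003), $\lambda_2$ has an increasing eigenfunction $f$. Indeed, increasing functions span all functions, so some centred increasing $f_0$ has a nonzero projection $f$ on the eigenspace. Since $P$ preserves monotonicity, $f=\lim_k\lambda_2^{-k}P^kf_0$ is increasing. Thus

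$$
\mu(f)=0,\qquad\mathcal E_\mu(f)\le\operatorname{gap}(\beta-\kappa,0)\,\mu(f^2).\tag{A10}
$$

We keep $f$ fixed and raise the couplings to $\beta$ one at a time, while preserving (A10). Treating an edge will change only the fields at its two ends, each by $O(h)$. All fields therefore remain $O(h)$, and are at most $1$ in magnitude if $h_0$ is small. Lemma 1(a) thus applies throughout.

*Step 2: Raising one coupling.* Let $\mu$ now be the current distribution, with field $g$, and let $ij$ be an untreated edge. We shall also arrange that the new field at $i$ has magnitude at least $h$.

For numbers $\xi_i,\xi_j$ of the same sign and $t=\theta/(\xi_i\xi_j)$, expansion shows that

$$
1-\theta x_ix_j=\frac t{1+t}(1-\xi_ix_i)(1+\xi_jx_j)+\frac1{1+t}(1+t\xi_ix_i)(1-t\xi_jx_j).\tag{A11}
$$

Multiply by $\mu(x)(1+\theta x_ix_j)/(1-\theta^2)$. Provided that $\xi_i,\xi_j,t\xi_i,t\xi_j\in(-1,1)$, this writes $\mu$ as a mixture of two Ising distributions $\mu'$ and $\mu''$. In both, the coupling on $ij$ has risen by $\kappa$. The fields at $(i,j)$ have changed by

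$$
(-\operatorname{artanh}\xi_i,\ \operatorname{artanh}\xi_j)\quad\text{and}\quad(\operatorname{artanh}(t\xi_i),\ -\operatorname{artanh}(t\xi_j))\tag{A12}
$$

respectively. Choose

$$
\xi_i=\begin{cases}\operatorname{sign}(g_i)\tanh h&(|g_i|\ge2h),\\ \tanh(3h)&(|g_i|<2h).\end{cases}
$$

We choose $\xi_j$ to make $\mu'(f)=0$. Let $c_i$, $c_j$ and $c_{ij}$ be the covariances under $\mu$ of $f$ with $x_i$, $x_j$ and $x_ix_j$. Expanding $(1-\xi_ix_i)(1+\xi_jx_j)(1+\theta x_ix_j)$, we see that the condition is

$$
\xi_j(c_j+\theta c_i-\xi_ic_{ij})=\xi_i(c_i+\theta c_j)-\theta c_{ij}.\tag{A13}
$$

Lemma 1(a) gives $0\le c_i\le Hc_j$ and $c_j\le Hc_i$. The functions $x_i+x_j\pm x_ix_j$ are increasing, so $|c_{ij}|\le c_i+c_j$.

If $c_j=0$, all three covariances vanish and we take $\xi_j=\xi_i$. Otherwise the solution of (A13) has $\xi_j/\xi_i=(c_i/c_j)\{1+O(h)\}$, because $|\xi_i|$ is of order $h$ and $\theta=O(h^2)$. In either case, for small $h_0$,

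$$
1/(2H)\le\xi_j/\xi_i\le2H.
$$

Hence $t>0$, and $\xi_j$, $t\xi_i=\theta/\xi_j$ and $t\xi_j=\theta/\xi_i$ are all $O(h)$. The mixture is therefore valid, and the changes (A12) are $O(h)$.

Both components have a field of magnitude at least $h$ at $i$. If $|g_i|\ge2h$, the field either moves towards zero by $h$ or moves away from zero. If $|g_i|<2h$, it moves by at least $3h$ in both components, since

$$
t\xi_i=\theta/\xi_j\ge18Hh^2/(6Hh)=3h.
$$

As $\mu(f)=\mu'(f)=0$, we also have $\mu''(f)=0$. The quantity $\mu(f^2)$ is linear in $\mu$. The quantity $\mathcal E_\mu(f)$ is concave in $\mu$, because an expected conditional variance is a minimum of mean squared errors. Hence at least one of $\mu'$ and $\mu''$ satisfies (A10). We take it as the new current distribution.

*Step 3: The order of the edges.* Choose a root pixel, and list the other pixels in nonincreasing graph distance from it. When pixel $i$ is reached, treat all untreated edges at $i$, with $i$ in the role it has in Step 2. There is at least one such edge, namely an edge towards the root. The field at $i$ is never changed afterwards.

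At the end, all couplings equal $\beta$ and (A10) holds. Every field is $O(h)$, and every field except possibly the root's has magnitude at least $h$. Change the root's field by at most $h$ so that it too has this property.

The density of the new distribution with respect to the old has a ratio of largest to smallest value of at most $e^{2h}$. Both $\mathcal E(f)$ and $\operatorname{var}(f)$ are built from minima of mean squared errors, so their ratio grows by a factor of at most $e^{2h}\le2$. This proves (8). □

### Proof of Theorems 4 and 5(a)

By (2), $|g_i|\ge h$ at every pixel. For random flips, we take $h$ with $\tanh h=|1-2\alpha|$. Put $\beta'=\beta-c\tanh^2h$ if $\beta\ge1/(2n)$, and $\beta'=\beta$ otherwise. The hypotheses give $\beta<1$ and $\beta'<\beta_c$. By (4), there is an integer $R$ such that

$$
\sum_{\|z\|_\infty>R}G_{\beta'}(z,0)\le1/4.
$$

For a pixel $v$, let $B$ be the set of pixels within distance $R$ of it. Take $z\in\Lambda\setminus B$, and condition on all pixels outside $B\cup\{z\}$. The result is a distribution of the form (1) on $B\cup\{z\}$, and its field is unchanged at the interior pixels of that set.

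Theorem 2, or (6) when $\beta<1/(2n)$, gives $I_B(z,v)\le G_{\beta'}(z,v)$. Theorem 1 therefore applies with $M=(2R+1)^d$, and (9) follows. □

### Proof of Theorem 5(b)

We use the following known result for first-order neighbourhoods. For each $\beta_0>\beta_c$ there is $a_0>0$ such that $\operatorname{gap}(\beta_0,0)\le\exp(-a_0L^{d-1})$ on every cube of sufficiently large side $L$ with free boundary. For $d=2$, see Cesi et al. (1996). For $d\ge3$, it is the standard consequence of the surface order large deviation bounds of Pisztora (1996), which hold for all $\beta_0>\beta_c$ by Bodineau (2005, 2006).

Apply this with $\beta_0=\beta-C_0h^2$. Take $g$ from Theorem 3 and set $y=\sigma^2g$. Then $y_{\min}\ge h\sigma^2$, and (5) and (8) give the result with $a=a_0/2$. □

## References

Abdelghani, O., Bauerschmidt, R., Bodineau, T. & Dagallier, B. (2026). The Ding–Song–Sun inequality for a class of even ferromagnets. arXiv:2609.08980.

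Aizenman, M., Barsky, D. J. & Fernández, R. (1987). The phase transition in a general class of Ising-type models is sharp. *J. Statist. Phys.* **47**, 343–74.

Aizenman, M. & Grimmett, G. (1991). Strict monotonicity for critical points in percolation and ferromagnetic models. *J. Statist. Phys.* **63**, 817–35.

Bauerschmidt, R. & Dagallier, B. (2024). Log-Sobolev inequality for near critical Ising models. *Commun. Pure Appl. Math.* **77**, 2568–76.

Bodineau, T. (2005). Slab percolation for the Ising model. *Prob. Theory Rel. Fields* **132**, 83–118.

Bodineau, T. (2006). Translation invariant Gibbs states for the Ising model. *Prob. Theory Rel. Fields* **135**, 153–68.

Camia, F., Jiang, J. & Newman, C. M. (2018). A note on exponential decay in the random field Ising model. arXiv:1804.01428.

Cesi, F., Guadagni, G., Martinelli, F. & Schonmann, R. H. (1996). On the two-dimensional stochastic Ising model in the phase coexistence region near the critical point. *J. Statist. Phys.* **85**, 55–102.

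Ding, J., Song, J. & Sun, R. (2023). A new correlation inequality for Ising models with external fields. *Prob. Theory Rel. Fields* **186**, 477–92.

Edwards, R. G. & Sokal, A. D. (1988). Generalization of the Fortuin–Kasteleyn–Swendsen–Wang representation and Monte Carlo algorithm. *Phys. Rev.* D **38**, 2009–12.

El Alaoui, A., Eldan, R., Gheissari, R. & Piana, A. (2023). Fast relaxation of the random field Ising dynamics. arXiv:2311.06171.

Eldan, R., Koehler, F. & Zeitouni, O. (2022). A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Prob. Theory Rel. Fields* **182**, 1035–51.

Friedli, S. & Velenik, Y. (2017). *Statistical Mechanics of Lattice Systems*. Cambridge: Cambridge University Press.

Geman, S. & Geman, D. (1984). Stochastic relaxation, Gibbs distributions, and the Bayesian restoration of images. *IEEE Trans. Pat. Anal. Mach. Intell.* **6**, 721–41.

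Gibbs, A. L. (2000). Bounding the convergence time of the Gibbs sampler in Bayesian image restoration. *Biometrika* **87**, 749–66.

Gibbs, A. L. (2004). Convergence in the Wasserstein metric for Markov chain Monte Carlo algorithms with applications to image restoration. *Stoch. Models* **20**, 473–92.

Ho, F.-H. (2026). The Ding–Song–Sun inequality via a maximum principle. arXiv:2609.10528.

Lebowitz, J. L. (1974). GHS and other inequalities. *Commun. Math. Phys.* **35**, 87–92.

Lempel, A., Even, S. & Cederbaum, I. (1967). An algorithm for planarity testing of graphs. In *Theory of Graphs*, Ed. P. Rosenstiehl, pp. 215–32. New York: Gordon and Breach.

Levin, D. A. & Peres, Y. (2017). *Markov Chains and Mixing Times*, 2nd ed. Providence: American Mathematical Society.

Lubetzky, E. & Sly, A. (2012). Critical Ising on the square lattice mixes in polynomial time. *Commun. Math. Phys.* **313**, 815–36.

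Mossel, E. & Sly, A. (2013). Exact thresholds for Ising–Gibbs samplers on general graphs. *Ann. Prob.* **41**, 294–328.

Nacu, Ş. (2003). Glauber dynamics on the cycle is monotone. *Prob. Theory Rel. Fields* **127**, 177–85.

Peres, Y. & Winkler, P. (2013). Can extra updates delay mixing? *Commun. Math. Phys.* **323**, 1007–16.

Propp, J. G. & Wilson, D. B. (1996). Exact sampling with coupled Markov chains and applications to statistical mechanics. *Random Struct. Algor.* **9**, 223–52.

van den Berg, J. (1993). A uniqueness condition for Gibbs measures, with application to the 2-dimensional Ising antiferromagnet. *Commun. Math. Phys.* **152**, 161–6.

Zhang, J., Liang, H. & Bai, F. (2009). Strong spatial mixing for binary Markov random fields. arXiv:0911.5487.
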